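# THE EXACT VAPNIK–CHERVONENKIS EXPONENT OF HALF-SPACES IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Let $Z$ be the largest deviation between frequency and probability over the half-spaces of $\mathbb R^d$, for a sample of size $n$, and let $d\to\infty$ and $n/d\to\infty$. Suppose that the distribution has a log-concave density, or has independent coordinates with bounded standardized third absolute moments, or is rotation invariant with no atom at the origin. We prove that $\sqrt{n/d}\,Z$ converges in probability to
$$t_*=\frac1{\sqrt{2\pi}}+\frac{\pi+2\log(1+\sqrt2)}{4\sqrt\pi}=1.0906\ldots$$
and that $\Pr\{Z>t\sqrt{d/n}\}=\exp\{-dI(t)+o(d)\}$ for each fixed $t$. The function $I$ is the same for all these distributions and is parametrized by elementary functions. For Gaussian distributions with $\log n=o(d)$, we extend the formula to all deviations $\varepsilon\to0$. When moreover $n\varepsilon^2/d\to\infty$, the capacity term in front of the Chernoff exponential is $((8e^2/\pi+o(1))\,n\varepsilon^2/d)^d$.

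*MSC:* 60E15; 60F10; 60G15; 52A23

## 1. Introduction and motivations

Draw $X_1,\dots,X_n$ independently from a distribution $\mu$ on $\mathbb R^d$, and write $\mu_n$ for their empirical measure. Let $\Gamma_d$ be the family of half-spaces
$$C_{w,\theta}=\{x:\langle w,x\rangle>\theta\},\qquad w\in S^{d-1},\ \theta\in\mathbb R .$$
Its Vapnik–Chervonenkis (VC) dimension is $V=d+1$. We study
$$Z=\sup_{C\in\Gamma_d}|\mu_n(C)-\mu(C)|,\qquad \rho(\Gamma_d,\mu,n,\varepsilon)=\Pr\{Z>\varepsilon\}. \tag{1}$$
This is the basic example of VC theory. The variable $Z$ is also the Kolmogorov–Smirnov statistic maximized over all one-dimensional projections.

Since [29], bounds on $\rho$ have been products of an exponential term, which accounts for one set, and a capacity term, which accounts for the size of the family. Three lines of work bear on (1).

1. *Universal bounds.* Talagrand [26] obtained the exponential $e^{-2n\varepsilon^2}$ with a capacity term of order $(Kn\varepsilon^2/V)^V/\sqrt{n\varepsilon^2}$, where $K$ is an unspecified constant.

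2. *Distribution-dependent bounds.* Vayatis [31] reached the exact Chernoff exponent of the worst set of the family, with a capacity term $K(V)n^{3V+21}$. He asked for the true capacity term, for the values of the constants, and for the dependence of the effective VC dimension on $\mu$. Following [30], he explored these questions by simulation, notably on half-spaces.

3. *High-dimensional analysis.* For Gaussian samples, $Z$ is of order $\sqrt{d/n}$; see [2,21] for the related problem of projection pursuit. Non-rigorous replica computations for the perceptron go back to [9,10].

Uniform convergence sets in when $n\varepsilon^2$ is a moderate multiple of $V$. At that scale an unknown factor $K^V$ is as large as the exponential term. The known bounds therefore identify neither the level at which $\rho$ drops from one to zero nor its rate of decay beyond that level.

We compute both for half-spaces, when $d\to\infty$ and $n/d\to\infty$. The answer is explicit. It is the same for the Gaussian measure, the discrete cube, and the uniform measure on any convex body.

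*Remark 1.1.* – The limiting Gaussian field is a spherical spin glass with the non-smooth covariance $\arcsin$. Spin glasses determine second-order terms in a similar way for cuts of random graphs [7]. For smooth covariances, the typical maximum is given by the variational formula of [6,15], from which the value $t_*$ can be anticipated. Large deviations of the maximum were studied by the replica method in [19]. They were established for spherical models with one step of replica symmetry breaking in [14], and for Ising spins in [5]. Our model needs a continuum of steps, and we give a direct proof that uses none of these results.

**Notations.** The Kullback information of Bernoulli laws and the worst Chernoff exponent are
$$H(x,q)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q},\qquad \Lambda(\varepsilon)=\min_{0<q\le1-\varepsilon}H(q+\varepsilon,q).$$
When the masses $\mu(C)$ fill $(0,1)$, $\Lambda$ is the exponent of [31]. As $\varepsilon\to0$, we have $\Lambda(\varepsilon)\sim2\varepsilon^2$, and the minimizing $q$ tends to $1/2$.

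On $S^{d-1}$, $\angle$ is the geodesic distance, $B(v,r)$ is an open cap, and $\sigma$ is the uniform probability. The letters $K,c$ denote positive constants that may change from line to line. Limits are taken as $d\to\infty$, and $\mu,n,\varepsilon$ may depend on $d$.

The complement of a member of $\Gamma_d$ is a monotone limit of members of $\Gamma_d$, so the absolute value in (1) may be dropped. Suprema over $\Gamma_d$ may be restricted to half-spaces with rational equations. For fixed $\theta$, suprema over open caps are taken over countable dense subsets. This loses nothing, because $w\mapsto\mu_n(C_{w,\theta})$ is lower semicontinuous.

## 2. Main results

**DEFINITION 2.1.** – *A sequence of distributions $\mu$ on $\mathbb R^d$ is* admissible *if each of them, up to an invertible affine map, is of one of the following types.*

*(a) It has a log-concave density.*

*(b) Its coordinates are independent, with mean $0$, variance $1$, and third absolute moment at most a constant $B_0$ that does not depend on $d$.*

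*(c) It is rotation invariant and has no atom at the origin.*

Set $a=(2\pi)^{-1/2}$ and $A(z)=\int_0^z(1+s^4)^{-1}ds$. For $0<z\le1$, define
$$t(z)=a\Big(\frac{1-z^4}{z}\operatorname{arccot}(z^2)+z+2A(z)\Big), \tag{2}$$
$$I(t(z))=\frac{(1-z^4)^2}{2z^2}\operatorname{arccot}(z^2)+\frac{1-z^4}2+2\log z. \tag{3}$$
The function $t(z)$ decreases from $+\infty$ to $t(1)=t_*$, so this defines $I$ on $[t_*,\infty)$. We put $I=0$ on $[0,t_*]$.

**THEOREM 2.2.** – *Let $\mu$ be admissible, $d\to\infty$ and $n/d\to\infty$. Then $\sqrt{n/d}\,Z\to t_*$ in probability and in mean. Moreover, locally uniformly in $t\ge0$,*
$$\frac1d\log\rho\big(\Gamma_d,\mu,n,t\sqrt{d/n}\big)\longrightarrow-I(t). \tag{4}$$

**COROLLARY 2.3.** – *Under the same assumptions, give the sample independent fair binary labels. The smallest training error of a half-space is $\frac12-(t_*+o(1))\sqrt{d/n}$, in probability and in mean. Equivalently, the Rademacher average of $\pm1$-valued linear classifiers is asymptotic to $2t_*\sqrt{d/n}$.*

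*Remark 2.4.* – An effective VC dimension read from the mean deviation, as in [30], is thus asymptotically the same for all admissible distributions. Some assumption on $\mu$ is needed. If $\mu$ is uniform on the vertices of a simplex, then $Z=\sum_x(\mu_n\{x\}-\mu\{x\})_+$, and $\sqrt{n/d}\,\mathbb EZ$ tends to $a<t_*$.

For larger deviations, the difference between $n\Lambda(\varepsilon)$ and $2n\varepsilon^2$ is no longer negligible. The next result gives the exponential term and the capacity term together. Put
$$\mathcal C(t)=2t^2-I(t).$$

**THEOREM 2.5.** – *Let $\mu$ be a non-degenerate Gaussian distribution. Let $d\to\infty$, $n/d\to\infty$, $\log n=o(d)$ and $\varepsilon\to0$. Then*
$$\rho(\Gamma_d,\mu,n,\varepsilon)=\exp\Big\{-n\Lambda(\varepsilon)+d\,\mathcal C\big(\varepsilon\sqrt{n/d}\big)+o(d)\Big\}. \tag{5}$$
*In particular, if also $n\varepsilon^2/d\to\infty$, then*
$$\rho(\Gamma_d,\mu,n,\varepsilon)=\Big(\Big(\frac{8e^2}{\pi}+o(1)\Big)\frac{n\varepsilon^2}{d}\Big)^{d}\exp\{-n\Lambda(\varepsilon)\}. \tag{6}$$

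*Remark 2.6.* – These estimates are two-sided, with accuracy $e^{o(d)}$. They do not resolve a bounded change in the power of $n\varepsilon^2$.

We collect the properties of the rate function. Set $\lambda(z)=(1-z^4)/(az)$, and define $\psi$ on $[0,\infty)$ by
$$\psi(\lambda(z))=\lambda(z)t(z)-I(t(z)).$$

**PROPOSITION 2.7.** – *The functions $\lambda(z)$ and $t(z)$ are strictly decreasing. The function $\psi$ is strictly convex, with $\psi(0)=0$ and $\psi'(\lambda(z))=t(z)$, and $I(t)=\sup_{\lambda\ge0}(\lambda t-\psi(\lambda))$. At infinity,*
$$\psi(\lambda)-\frac{\lambda^2}8=\log\frac{e^2\lambda^2}{2\pi}+o(1),\qquad \mathcal C(t)=\log\frac{8e^2t^2}{\pi}+o(1). \tag{7}$$

This proposition is proved in Section 3. Section 4 solves the problem for the limiting Gaussian field. Section 5 transfers the solution to empirical processes under two metric conditions. Section 6 verifies these conditions for admissible distributions. Section 7 proves Theorem 2.5.

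## 3. Proof of Proposition 2.7

Differentiation gives $\lambda'(z)=-(1+3z^4)/(az^2)$ and
$$t'(z)=a^2\lambda'(z)\Big(\operatorname{arccot}(z^2)-\frac{z^2}{1+z^4}\Big),\qquad \frac{d}{dz}I(t(z))=\lambda(z)t'(z).$$
The bracket is at least $\pi/4-1/2>0$. This proves every assertion except (7).

Introduce
$$\xi(q)=a^2\arcsin q,\qquad b(q)=\sqrt{\xi''(q)}.$$
For any $z>0$, at the point $q=(1+z^4)^{-1/2}$ we have $\xi'=a^2/(z^2q)$ and $b=a/(z^3q)$. Hence
$$\xi=a^2\operatorname{arccot}(z^2),\quad \frac{\xi'}b=az,\quad \frac{\xi'}{q\xi''}=z^4,\quad \int_q^1b=2aA(z),\quad \frac{b'}{\xi''}=\frac{3+z^4}{2az}. \tag{8}$$
For $\lambda=\lambda(z)$ and $q_0=(1+z^4)^{-1/2}\in[2^{-1/2},1)$, it follows that
$$\psi(\lambda)=\frac{\lambda^2}2\xi(q_0)+\frac12\big(1-z^4-\log z^4\big)+\lambda\int_{q_0}^1b. \tag{9}$$
As $z\to0$, the three terms are, up to $o(1)$, equal to $\lambda^2/8-1/2$, to $1/2+\log(a^2\lambda^2)$, and to $2$. This gives the first part of (7). The second follows from $t=\lambda/4+O(z)$ and
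$$\mathcal C(t)=2(t-\lambda/4)^2+\psi(\lambda)-\lambda^2/8. \qquad\square$$

## 4. The Gaussian field

Let $G$ be the continuous centered Gaussian field on $S^{d-1}$ with covariance $\xi(\langle w,w'\rangle)$. It is the Brownian bridge indexed by hemispheres, so that
$$\mathbb EG(w)^2=\tfrac14,\qquad \mathbb E(G(w)-G(w'))^2=\angle(w,w')/\pi .$$

**PROPOSITION 4.1.** – *For $\lambda>0$, let $\psi_d(\lambda)=d^{-1}\log\mathbb E\exp(\lambda\sqrt d\max G)$. Then $\psi_d(\lambda)\le\psi(\lambda)$ for every $d$, and $\psi_d(\lambda)\to\psi(\lambda)$.*

In this section $\lambda$ is fixed, and $z,q_0$ are as in (9).

### 4.1. Upper bound

We use Guerra's comparison [12], in the cascade form of [1]. Its application to exponential moments follows [27].

Although $\xi$ is not convex, we have
$$\xi(R)\ge\xi(q)+(R-q)\xi'(q)\qquad\text{for } |R|\le1,\ 2^{-1/2}\le q<1. \tag{10}$$
Indeed, $\xi$ is convex on $[0,1]$ and concave on $[-1,0]$, so only $R=-1$ needs checking. The right side then decreases in $q$. At $q=2^{-1/2}$ the inequality reads $1+\sqrt2\ge3\pi/4$, which is true.

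Choose $q_0<q_1<\dots<q_k=\bar q<1$, and let $\vartheta(q)=q\xi'(q)-\xi(q)$. For $j\ge1$, let $\Delta_j$ and $\Delta'_j$ be the increments of $\xi'$ and $\vartheta$ over $[q_{j-1},q_j]$. Put $\Delta_0=\xi'(q_0)$, $\Delta_0'=\vartheta(q_0)$, and
$$b_j=b(q_j),\qquad b_{-1}=z^4b_0,\qquad y_j=\frac{b_j-b_{j-1}}{\Delta_j}\quad(0\le j\le k).$$
By (8), $y_0=\lambda$. For $j\ge1$, $y_j$ is an average of $b'/\xi''$ over $[q_{j-1},q_j]$. Again by (8), this function is strictly increasing on $[2^{-1/2},1)$ and exceeds $\lambda$ at $q_0$. Thus $y_0<y_1<\dots<y_k$.

Consider the rooted tree whose leaves are the $\alpha\in\mathbb N^k$, and write $\alpha|j$ for the ancestor at depth $j$. Attach to each node independent standard Gaussian variables $g\in\mathbb R^d$ and $g'\in\mathbb R$. Set
$$V_\alpha=\sum_{j=0}^k\sqrt{\Delta_j}\,g_{\alpha|j},\qquad Y_\alpha=\sum_{j=0}^k\sqrt{\Delta'_j}\,g'_{\alpha|j}.$$
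Independently, label the children of each node of depth $j-1$ with the points of a Poisson process of intensity $y_je^{-y_jx}dx$. Let $v_\alpha$ be the sum of the labels along the path to $\alpha$.

If $(p_i)$ is such a process with parameter $y$, and $(U_i)$ are i.i.d. marks, then $\sup_i(p_i+U_i)$ has the law of $\sup_ip_i+y^{-1}\log\mathbb Ee^{yU_1}$. Also, $\sup_ip_i$ has exponential moments of all orders below $y$. By induction on the depth,
$$\mathbb E\exp\Big\{\lambda\sup_\alpha\big(v_\alpha+f(g_{\alpha|0},\dots,g_{\alpha|k})\big)\Big\}=c_y\,e^{\lambda f_{-1}}. \tag{11}$$
Here $f_k=f$ and $f_{j-1}=y_j^{-1}\log\mathbb E_je^{y_jf_j}$, where $\mathbb E_j$ integrates the variable of depth $j$. The constant $c_y\in(0,\infty)$ does not depend on $f$. The same formula holds with $g'$ in place of $g$.

Let $\bar G$ be an independent field with covariance $\xi(\bar q\langle w,w'\rangle)$. Compare the two processes
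$$\bar G(w)+Y_\alpha\qquad\text{and}\qquad \sqrt{\bar q}\,\langle V_\alpha,w\rangle .$$
If $\alpha$ and $\alpha'$ have their last common ancestor at depth $j$, the first covariance minus the second is $\xi(R)+\vartheta(q_j)-R\xi'(q_j)$, with $R=\bar q\langle w,w'\rangle$. This is nonnegative by (10), and it vanishes on the diagonal. Slepian's lemma, applied conditionally on $(v_\alpha)$, gives
$$\mathbb Ee^{\lambda\sqrt d\max\bar G}\cdot\mathbb Ee^{\lambda\sup_\alpha(v_\alpha+\sqrt dY_\alpha)}\le\mathbb Ee^{\lambda\sup_\alpha(v_\alpha+\sqrt{d\bar q}\,|V_\alpha|)}.$$
We bound $\sqrt{d\bar q}\,|V_\alpha|$ by $|V_\alpha|^2/(2b_k)+d\bar qb_k/2$, and apply (11) on both sides. The recursion on the right is explicit:
$$\frac1{y_j}\log\mathbb E\exp\frac{y_j|x+\sqrt{\Delta_j}g|^2}{2b_j}=\frac{|x|^2}{2b_{j-1}}+\frac d{2y_j}\log\frac{b_j}{b_{j-1}}.$$
We obtain
$$\frac1d\log\mathbb Ee^{\lambda\sqrt d\max\bar G}\le\frac\lambda2\Big(\bar qb_k+\sum_{j=0}^k\frac1{y_j}\log\frac{b_j}{b_{j-1}}-\sum_{j=0}^ky_j\Delta_j'\Big).$$
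As the mesh tends to zero, the two sums over $j\ge1$ tend to $\int_{q_0}^{\bar q}b\,dq$ and $\int_{q_0}^{\bar q}q\,db$. After integration by parts, the bound becomes
$$\frac{\lambda^2}2\xi(q_0)+\frac{\lambda q_0}2\big(b_0-\lambda\xi'(q_0)\big)-\frac12\log z^4+\lambda\int_{q_0}^{\bar q}b .$$
The second term equals $(1-z^4)/2$ by (8), so the bound is at most (9). Finally, let $\bar q\to1$ on finite subsets of the sphere, and then exhaust a countable dense subset. This proves $\psi_d\le\psi$.

### 4.2. Lower bound

We follow the maximum on spheres of growing radius, and differentiate its Laplace transform in two ways. The use of the Hessian spectrum at all points simultaneously comes from Subag [25].

Write $\xi(q)=\sum_{k\ge1}c_kq^k$, where $c_k\ge0$. Fix $m\ge3$ and let $\zeta(q)=\sum_{k\le m}c_kq^k$. With independent standard Gaussian tensors $g_k$, put
$$F_q(w)=\sum_{k\le m}\sqrt{c_kq^k}\,\langle g_k,w^{\otimes k}\rangle,\qquad M_q=\max_{S^{d-1}}F_q,\qquad \varphi(q)=\log\mathbb Ee^{\tilde\lambda M_q},$$
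where $\tilde\lambda=\lambda\sqrt d$. The field $G$ is the sum of $F_1$ and an independent centered field. Jensen's inequality therefore gives $d\psi_d(\lambda)\ge\varphi(1)$.

In this subsection, constants may depend on $m$, $\lambda$ and $q$. Let $\Theta$ be $d^{-1/2}$ times the sum of the injective norms of the $g_k$. A net argument and Gaussian concentration give
$$\Pr\{\Theta>K+x\}\le e^{-cdx^2}\qquad(x\ge0). \tag{12}$$
In particular, $\varphi$ is a Lipschitz function of $\sqrt q$, with $\varphi(0)=0$.

Fix $q\in(0,1)$ at which $\varphi$ is differentiable for every $d$. Let $\Pr^*$ be the probability with density $e^{\tilde\lambda M_q-\varphi(q)}$, and let $w_*$ be a measurable maximizer of $F_q$. Set
$$\alpha_1=q\zeta'(q),\qquad\alpha_2=q^2\zeta''(q),\qquad r=d^{-1/2}\langle w_*,\nabla F_q(w_*)\rangle .$$
Let $\mathcal H_w$ be the compression of $d^{-1/2}\nabla^2F_q(w)$ to $w^\perp$. The Hessian of $F_q$ on the sphere at $w_*$ is $-\sqrt d\,(r-\mathcal H_{w_*})$. Hence $r-\mathcal H_{w_*}$ is positive semidefinite.

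#### 4.2.1. Two computations of the derivative

We have $\varphi(q')\ge\log\mathbb E\exp(\tilde\lambda F_{q'}(w_*))$, with equality at $q'=q$. The derivatives at $q$ must agree, which gives
$$2q\varphi'(q)=\lambda d\,\mathbb E^*r. \tag{13}$$

On the other hand, $F_{q+h}$ has the law of $F_q+\sqrt h\,W_h$ for $h>0$, where
$$W_h(w)=\sum_{k\le m}\Big(c_k\frac{(q+h)^k-q^k}{h}\Big)^{1/2}\langle g_k',w^{\otimes k}\rangle$$
is built from independent copies $g_k'$. As $h\to0$, $W_h$ converges with all its derivatives to a field $W$ of covariance $R\,\zeta'(qR)$, where $R=\langle w,w'\rangle$. Given $F_q$, the tangential gradient $u$ of $W$ at $w_*$ is centered Gaussian, with covariance $(\alpha_1+\alpha_2)/q$ times the identity.

Define $\Xi_h\ge0$ by
$$\max(F_q+\sqrt hW_h)=M_q+\sqrt h\,W_h(w_*)+h\Xi_h .$$
Fix $\eta>0$, and let $J=d^{-1/2}(r+\eta-\mathcal H_{w_*})^{-1}$. Evaluate the field at the point reached from $w_*$ by the geodesic displacement $\sqrt h\,Ju$. Taylor's formula gives
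$$\liminf_{h\to0}\Xi_h\ge\langle u,Ju\rangle-\tfrac12\sqrt d\,\langle Ju,(r-\mathcal H_{w_*})Ju\rangle\ge\tfrac12\langle u,Ju\rangle .$$
Since $e^x\ge1+x$,
$$e^{\varphi(q+h)-\varphi(q)}\ge e^{\tilde\lambda^2(\zeta(q+h)-\zeta(q))/2}+\tilde\lambda h\,\mathbb E^*\big[e^{\tilde\lambda\sqrt hW_h(w_*)}\Xi_h\big].$$
Let $h\to0$, using Fatou's lemma, and compare with (13). We get
$$\mathbb E^*r\ge\lambda\alpha_1+(\alpha_1+\alpha_2)\,\mathbb E^*\Big[\frac1d\operatorname{tr}(r+\eta-\mathcal H_{w_*})^{-1}\Big]. \tag{14}$$
In particular, $\varphi'\ge0$.

#### 4.2.2. The spectrum at the maximizer

For fixed $w$, $\mathcal H_w$ is a Gaussian orthogonal matrix of size $d-1$, with off-diagonal variance $\alpha_2/d$. Consider the $1$-Wasserstein distance from its spectral measure to the semicircle law of variance $\alpha_2$. Its mean tends to zero by Wigner's theorem. By the Hoffman–Wielandt inequality, it is a $K/d$-Lipschitz function of standard Gaussian variables. For fixed $\delta>0$ and large $d$, it therefore exceeds $\delta$ with probability at most $e^{-c\delta^2d^2}$.

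By Cauchy–Schwarz and (12), every event $E$ satisfies $\Pr^*(E)\le e^{Kd}\Pr(E)^{1/2}$. Thus $\Theta$ is bounded in $L^2(\Pr^*)$, and $\Pr^*\{\Theta>K\}\to0$ for some $K$. On $\{\Theta\le K\}$, the spectral measure of $\mathcal H_w$ is a Lipschitz function of $w$, uniformly in $d$. A union bound over a net of size $e^{O(d)}$ now shows that the spectral measure of $\mathcal H_{w_*}$ converges to the semicircle law in $\Pr^*$-probability.

Since $|r|\le K\Theta$, we may pass to a subsequence along which $\mathbb E^*r$ tends to its lower limit $\bar r$, and $r$ converges in law to a variable $r_\infty$ of mean $\bar r$. As $r$ dominates the spectrum, $r_\infty\ge2\sqrt{\alpha_2}$.

For $x\ge2\sqrt{\alpha_2}$, let $s(x)$ be the integral of $(x-\cdot)^{-1}$ against the semicircle law. This function is convex, and
$$x=\alpha_2s(x)+1/s(x),\qquad 0<s(x)\le\alpha_2^{-1/2}.$$
The last expectation in (14) tends to $\mathbb Es(r_\infty+\eta)$, which is at least $s(\bar r+\eta)$. Let $\eta\to0$, and write $s=s(\bar r)$. Then (14) yields
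$$\alpha_2s+1/s\ge\lambda\alpha_1+(\alpha_1+\alpha_2)s,\qquad\text{that is,}\qquad \alpha_1s(s+\lambda)\le1.$$
Let $s_0$ be the positive root of $\alpha_1s_0(s_0+\lambda)=1$, and put $\hat s=\min(s_0,\alpha_2^{-1/2})$. We have shown that $s\le\hat s$. Since $\alpha_2s+1/s$ decreases on $(0,\alpha_2^{-1/2}]$, it follows that $\bar r\ge\alpha_2\hat s+1/\hat s$.

#### 4.2.3. Integration

By (13) and Fatou's lemma,
$$\liminf_d\psi_d(\lambda)\ge\int_0^1\frac\lambda{2q}\Big(\alpha_2\hat s+\frac1{\hat s}\Big)dq. \tag{15}$$
Letting $m\to\infty$ and using Fatou's lemma again, we may take $\alpha_1=q\xi'$ and $\alpha_2=q^2\xi''$ in (15).

The condition $s_0\le\alpha_2^{-1/2}$ means $\lambda\ge b/\xi'-1/(qb)$. By (8), it holds exactly when $q\le q_0$. For $q\ge q_0$, the integrand in (15) is $\lambda b(q)$. For $q\le q_0$, it is
$$\frac{\lambda^2}2\xi'(q)+\frac\lambda2s_0\,\alpha_1'(q).$$
Put $\omega=s_0/(s_0+\lambda)$. Then $\alpha_1=(1-\omega)^2/(\lambda^2\omega)$, and
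$$\frac\lambda2s_0\,d\alpha_1=-\frac{1+\omega}{2\omega}\,d\omega .$$
As $q$ goes from $0$ to $q_0$, $\omega$ goes from $1$ to $\alpha_1/\alpha_2=z^4$. The integral (15) is therefore equal to (9). This proves Proposition 4.1. $\square$

## 5. Approximation method

In this section, $\Gamma$ is a family of sets in an arbitrary probability space. We assume, as holds in our applications, that the suprema over $\Gamma$ reduce to a countable subfamily.

We use three published estimates. First, let $W=\sup_f\sum_i(f(X_i)-\mathbb Ef)$, where the functions satisfy $|f|\le1$ and $\operatorname{Var}f\le v$. Bousquet's inequality [3] implies
$$\log\mathbb Ee^{sW}\le K(s\,\mathbb EW+s^2nv),\qquad 0\le s\le1. \tag{16}$$
Second, a family of VC dimension at most $d+1$ has a $\delta$-net for $\mu(C\triangle C')$ of logarithmic cardinality at most $Kd\log(e/\delta)$ [13]. Third, for such a family, any sampling law $\nu$ and any set $C_0$, we have by [26, Proposition 6.2] and [11, Proposition 2.1]
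$$\mathbb E_\nu\sup_{\nu(C\triangle C_0)\le2\delta}n\big|(\mu_n-\nu)(\mathbf 1_C-\mathbf 1_{C_0})\big|\le K\Big(\sqrt{nd\delta\log\tfrac e\delta}+d\log\tfrac e\delta\Big). \tag{17}$$

For $0<\beta\le1/2$, define
$$\ell_C=\beta\mathbf 1_C-\log\mu(e^{\beta\mathbf 1_C}),\qquad U_C=\sum_{i\le n}\ell_C(X_i),\qquad \mathcal S(\Gamma)=\mathbb E\sup_{C\in\Gamma}e^{U_C}.$$
We have $|\ell_C|\le\beta$ and $\mathcal S\ge1$. The probability $\nu_C=e^{\ell_C}\mu$ is at most $2\mu$. For a centered Gaussian vector $Y$, put
$$\mathcal W(Y)=\mathbb E\max_j\exp\big(Y_j-\tfrac12\mathbb EY_j^2\big).$$
These quantities are known as the Shtarkov sum and the Wills functional.

### 5.1. Finite families

The next lemma combines Lindeberg's method for smoothed maxima [4] with the monotonicity of the Wills functional in the metric [22].

**LEMMA 5.1.** – *Let $\Gamma=\{C_1,\dots,C_N\}$, $D_{jk}=n\mu((\ell_{C_j}-\ell_{C_k})^2)$ and $D'_{jk}=\mathbb E(Y_j-Y_k)^2$. Assume that all the $D_{jk}$ and $\mathbb EY_j^2$ are at most $Q$, where $Q\le4n\beta^2$. Then, for $2\le p\le1/\beta$,*
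$$\log\mathcal S(\Gamma)-\log\mathcal W(Y)\le\frac{\log N}p+Kp\max_{j,k}(D_{jk}-D'_{jk})_++Kp^2\beta Q .$$
*The same inequality holds with $(\mathcal S,D)$ and $(\mathcal W,D')$ exchanged.*

*Proof.* – Let $\Phi(x)=(\sum_je^{px_j})^{1/p}$. It lies between $\max_je^{x_j}$ and $N^{1/p}\max_je^{x_j}$. Fix $x$, and put $\pi_j=e^{px_j}/\Phi(x)^p$ and $\langle D\rangle=\sum_{j,k}\pi_j\pi_kD_{jk}$.

Write $\ell_j=\ell_{C_j}(X_1)$ and $f(s)=\log\sum_j\pi_je^{s\ell_j}$. For $0\le s\le p$,
$$f''(s)=e^{O(p\beta)}\,\tfrac12\sum_{j,k}\pi_j\pi_k(\ell_j-\ell_k)^2 .$$
The difference $f(p)/p-f(1)$ is the integral of $f''$ over $[0,p]$ against $(1-s/p)-(1-s)_+$. This kernel is nonnegative and has mass $(p-1)/2$. Both $f(p)/p$ and $f(1)$ lie in $[-\beta,\beta]$, and $\mathbb Ee^{f(1)}=1$. Hence
$$\frac{\mathbb E\Phi(x+\ell)}{\Phi(x)}=\mathbb Ee^{f(p)/p}=1+\frac{p-1}{4n}\langle D\rangle+O\Big(\frac{p^2\beta Q}n\Big). \tag{18}$$

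Let $\Sigma$ be the covariance of $Y$. Let $Y(s)$ be the diffusion started at $0$ with generator
$$\mathcal A=\tfrac12\sum_{j,k}\Sigma_{jk}\partial_j\partial_k-\tfrac12\sum_j\Sigma_{jj}\partial_j .$$
Differentiation gives $\mathcal A\Phi=\frac{p-1}4\langle D'\rangle\Phi$. For $i\le4$, the absolute values of the derivatives of $\Phi$ of order $i$ sum to at most $Kp^{i-1}\Phi$. Thus $|\mathcal A^2\Phi|\le Kp^3Q^2\Phi$. Gronwall's lemma gives $\mathbb E\Phi(x+Y(s))\le K\Phi(x)$ for $s\le1/n$. Since $pQ/n\le4\beta$, Taylor's formula in $s$ yields (18) with $Y(1/n)$ and $D'$ in place of $\ell$ and $D$.

Both normalized expectations are at least $1$, because $\Phi$ is a norm of the vector $(e^{x_j})$. Uniformly in $x$, their ratio is therefore at most
$$1+K\big(p\max_{j,k}(D_{jk}-D'_{jk})_++p^2\beta Q\big)/n .$$
Replace the $n$ summands of $(U_{C_j})_j$, one at a time, by independent copies of $Y(1/n)$. This proves the inequality, and the reverse comparison is identical. $\square$

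### 5.2. Discretization

**LEMMA 5.2.** – *Let $\Gamma$ be covered by cells $\mathcal G_j\ni C_j$, $j\le N$. Assume that $\mu(C\triangle C_j)\le\delta$ on $\mathcal G_j$ and that, with $\nu=\nu_{C_j}$,*
$$\mathbb E_\nu\sup_{C\in\mathcal G_j}n(\mu_n-\nu)(\mathbf 1_C-\mathbf 1_{C_j})\le m .$$
*Put $R_j=\sup_{C\in\mathcal G_j}(U_C-U_{C_j})$. Then, for $2\le p\le1/\beta$,*
$$\log\mathbb Ee^{U_{C_j}+pR_j}\le K(p\beta m+p^2\beta^2n\delta), \tag{19}$$
$$\log\mathcal S(\Gamma)\le\log\mathcal S(\{C_1,\dots,C_N\})+\frac{\log N}p+K(\beta m+p\beta^2n\delta). \tag{20}$$

*Proof.* – The factor $e^{U_{C_j}}$ changes the sampling law to $\nu$. Under this law, $U_C-U_{C_j}$ has nonpositive mean, and its centered part is $\beta n(\mu_n-\nu)(\mathbf 1_C-\mathbf 1_{C_j})$. So (19) follows from (16). For (20), apply Hölder's inequality to
$$\max_je^{U_{C_j}+R_j}\le\Big(\max_je^{U_{C_j}}\Big)^{1-1/p}\Big(\sum_je^{U_{C_j}+pR_j}\Big)^{1/p}.\qquad\square$$

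### 5.3. Transfer to empirical processes

Consider a sequence of pairs $(\Gamma,\mu)$ indexed by $d$. We require the following two conditions for every $\eta>0$ and all sufficiently large $d$.

**(U)** The family $\Gamma$ splits into at most $e^{\eta d}$ parts. On each part there is a map $C\mapsto u_C\in S^{d-1}$ such that $\mu(C\triangle C')\le\angle(u_C,u_{C'})/\pi+\eta$.

**(L)** There are a Borel set $T\subset S^{d-1}$ with $\sigma(T)\ge e^{-\eta d}$, and sets $C_w\in\Gamma$ for $w\in T$, such that $|\mu(C_w)-\frac12|\le\eta$ and $\mu(C_w\triangle C_{w'})\ge\angle(w,w')/\pi-\eta$.

**PROPOSITION 5.3.** – *Assume (U) and (L), that $\Gamma$ has VC dimension at most $d+1$, and that $n/d\to\infty$. Put $\tilde Z=\sqrt{n/d}\,\sup_{C\in\Gamma}(\mu_n-\mu)(C)$. For fixed $\lambda>0$ and $\beta=\lambda\sqrt{d/n}$,*
$$\frac1d\log\mathcal S(\Gamma)\to\psi(\lambda)-\frac{\lambda^2}8,\qquad\frac1d\log\mathbb Ee^{\lambda d\tilde Z}\to\psi(\lambda). \tag{21}$$
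*Moreover, $\tilde Z\to t_*$ in probability and in mean, and $d^{-1}\log\Pr\{\tilde Z>t\}\to-I(t)$ locally uniformly in $t\ge0$.*

*Proof.* – Fix a small $\delta>0$. Take $p=\delta^{-1/2}$, and take $\eta=\delta$ in (U) and (L). We write $o_\delta$ for a quantity that tends to zero when first $d\to\infty$ and then $\delta\to0$. Since $|\mu(\ell_C)|\le\beta^2/8$,
$$n\mu\big((\ell_C-\ell_{C'})^2\big)=\lambda^2d\,\big(\operatorname{Var}_\mu(\mathbf 1_C-\mathbf 1_{C'})+O(\beta^2)\big). \tag{22}$$

*Upper bounds.* By (17) and (20), replacing $\Gamma$ with a $\delta$-net changes $\log\mathcal S$ by at most $o_\delta d$. Split the net according to (U). On each part, apply Lemma 5.1 with $Y_C=\lambda\sqrt d\,G(u_C)$ and $Q=4\lambda^2d$. Using (22) and Proposition 4.1, and summing over the parts, we get
$$\log\mathcal S(\Gamma)\le d\big(\psi(\lambda)-\lambda^2/8+o_\delta\big).$$
Hoeffding's lemma gives $\mathbb Ee^{\lambda d\tilde Z}\le e^{\lambda^2d/8}\mathcal S(\Gamma)$. This proves both upper bounds.

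*Lower bounds.* Let $\lambda'=(1-1/p)\lambda$. An independent uniform rotation preserves the law of $G$, and it sends a maximizer into $T$ with probability $\sigma(T)$. Therefore
$$\mathbb Ee^{\lambda'\sqrt d\sup_TG}\ge\sigma(T)\,e^{d\psi_d(\lambda')}.$$
Let $\mathcal N\subset T$ be an angular $\delta$-net of $T$ with $\log|\mathcal N|\le Kd\log(e/\delta)$. Let $\Omega$ be the supremum of $G(w)-G(w')$ over pairs with $\angle(w,w')\le\delta$. Dudley's bound and Gaussian concentration give
$$\log\mathbb Ee^{s\Omega}\le Ks\sqrt{d\delta\log(e/\delta)}+s^2\delta\qquad(s\ge0).$$
By Hölder's inequality,
$$\mathbb Ee^{\lambda'\sqrt d\sup_TG}\le\big(\mathbb Ee^{\lambda\sqrt d\max_{\mathcal N}G}\big)^{1-1/p}\big(\mathbb Ee^{p\lambda'\sqrt d\,\Omega}\big)^{1/p}.$$
Hence $\log\mathbb Ee^{\lambda\sqrt d\max_{\mathcal N}G}\ge d(\psi(\lambda)-o_\delta)$. The reverse part of Lemma 5.1, with (L) and (22), now gives
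$$\log\mathcal S(\{C_w:w\in\mathcal N\})\ge d\big(\psi(\lambda)-\lambda^2/8-o_\delta\big).$$
For these sets, $n\log\mu(e^{\beta(\mathbf 1_C-\mu(C))})=d(\lambda^2/8+o_\delta)$. Both lower bounds follow, and (21) is proved.

*Consequences.* Jensen's inequality and the bounded differences inequality give
$$\lambda\mathbb E\tilde Z\le d^{-1}\log\mathbb Ee^{\lambda d\tilde Z}\le\lambda\mathbb E\tilde Z+\lambda^2/8 .$$
Letting $d\to\infty$ and then $\lambda\to0$, we find $\mathbb E\tilde Z\to\psi'(0)=t_*$. Also $\operatorname{Var}\tilde Z\le K/d$. This gives the convergence of $\tilde Z$, and settles the case $t<t_*$.

For $t\ge t_*$, the upper bound on the tail is Chernoff's. For the lower bound, take $t'>t$ and choose $\lambda>0$ with $\psi'(\lambda)=t'$. Under the law tilted by $e^{\lambda d\tilde Z}$, we have $\tilde Z\to t'$ in probability, by (21) at parameters near $\lambda$. Undoing the tilt gives
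$$\liminf d^{-1}\log\Pr\{\tilde Z>t\}\ge-I(t').$$
Let $t'\downarrow t$. The convergence is locally uniform because the functions are monotone and $I$ is continuous. $\square$

## 6. Decomposition method

We now verify (U) and (L) for admissible distributions. In (L) we always take $C_w=C_{w,0}$. Invertible affine maps preserve $\Gamma_d$, so they may be ignored. It is enough to obtain errors $K\eta$ in place of $\eta$.

### 6.1. Rotation-invariant distributions

Project on a plane containing $w$ and $w'$, and condition on the length of the projection. The sets $C_{w,\theta}$ and $C_{w',\theta}$ become arcs of a circle that differ by a rotation of angle $\angle(w,w')$. Parallel half-spaces are nested, and $\mu(C_{w,\theta})$ does not depend on $w$. Hence
$$\mu(C_{w,\theta}\triangle C_{w',\theta'})\le\angle(w,w')/\pi+|\mu(C_{w,\theta})-\mu(C_{w',\theta'})|, \tag{23}$$
with equality when $\theta=\theta'=0$. Grouping the half-spaces by mass gives (U), and (L) holds with $T=S^{d-1}$. Below we apply (23) to the standard Gaussian law.

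### 6.2. Log-concave distributions

We may assume that $X\sim\mu$ is centered with identity covariance. Its one-dimensional marginals then have uniformly bounded densities and uniform exponential tails.

Most of these marginals are nearly Gaussian [17]. That is not sufficient here, because the supremum involves every direction. We show that the non-Gaussian parts of all marginals can be described with $o(d)$ bits. Related decompositions for the cube appear in [16]. Measuring complexity by the Gaussian width of gradients is an idea of Eldan [8].

**PROPOSITION 6.1.** – *Let $X$ be centered and log-concave on $\mathbb R^d$, with identity covariance. The sphere can be partitioned into $e^{o(d)}$ Borel sets $T$ with the following property.*

*For each $T$ there are a vector $v$ and a number $h\ge0$ such that $h\le\langle w-v,v\rangle\le h+1/d$ on $T$. Put $s^2=1-|v|^2-2h$ and $u_w=(w-v)/|w-v|$, an arbitrary unit vector if $w=v$. Let $(g_0,g)$ be standard Gaussian in $\mathbb R\times\mathbb R^d$ and independent of $X$, and put $\chi=\langle v,X\rangle+\sqrt{2h}\,g_0$. Then the distribution functions of*
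$$\big(\langle w,X\rangle,\langle w',X\rangle\big)\qquad\text{and}\qquad\big(\chi+s\langle u_w,g\rangle,\ \chi+s\langle u_{w'},g\rangle\big) \tag{24}$$
*differ by $o(1)$ in the supremum norm, uniformly in $T$ and in $w,w'\in T$.*

*Proof.* – By [18], $\operatorname{Var}f(X)\le P\,\mathbb E|\nabla f(X)|^2$ for smooth $f$, with $1\le P\le K\log d$. Let $\mathcal L(y)=\log\mathbb Ee^{\langle y,X\rangle}$, and let $\kappa_m=\nabla^m\mathcal L(0)$ be the cumulant tensors. We write $|\cdot|$ for the Euclidean norm of a tensor.

*Bounds on cumulants.* Consider the Appell polynomials
$$\mathcal P_m(x)=\nabla_y^m\,e^{\langle y,x\rangle-\mathcal L(y)}\big|_{y=0}.$$
For a symmetric tensor $S$ of order $m\ge1$, the function $f_S=\langle S,\mathcal P_m\rangle$ has mean zero, and $\partial_if_S=mf_{S(e_i,\cdot)}$. Iterating the Poincaré inequality gives $\mathbb Ef_S^2\le m!^2P^m|S|^2$. By duality, every polynomial $f$ satisfies
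$$\Big|\nabla_y^m\,\mathbb E\big[f(X)e^{\langle y,X\rangle-\mathcal L(y)}\big]_{y=0}\Big|\le m!\,P^{m/2}\sqrt{\operatorname{Var}f}. \tag{25}$$
For $f=\langle u,\cdot\rangle$, the expectation in (25) is $\langle u,\nabla\mathcal L\rangle$. Thus
$$|\kappa_{m+1}(u,\cdot)|\le m!\,P^{m/2}|u|. \tag{26}$$
For $f(x)=\langle Sx,x\rangle$, the variance is at most $4P|S|^2$, and the expectation is $\langle S,\nabla^2\mathcal L+\nabla\mathcal L\otimes\nabla\mathcal L\rangle$. By Leibniz's rule, its $m$-th derivative at $0$ is $\kappa_{m+2}(S,\cdot)$ plus at most $2^m$ other terms. Since $\kappa_1=0$, each nonzero other term is, up to a permutation of indices, the image of $S$ under a tensor product of two maps of the form (26). Consequently, for $m\ge3$,
$$|\kappa_m(u,\cdot)|\le\Theta_m|u|,\qquad|\kappa_m(S,\cdot)|\le\Theta_m|S|,\qquad\Theta_m=K_mP^{m/2}, \tag{27}$$
for all vectors $u$ and matrices $S$.

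*A small seminorm.* For $m\ge3$, let $\|u\|_m$ be the operator norm of $x\mapsto\kappa_m(u,x,\cdot)$. Then $|\kappa_m(u,x_2,\dots,x_m)|\le\|u\|_m$ whenever $|x_i|\le1$.

Consider the Gram matrix
$$\mathcal Q_{ij,kl}=\langle\kappa_m(e_i,e_j,\cdot),\kappa_m(e_k,e_l,\cdot)\rangle .$$
By (27), both $\mathcal Q$ and its partial trace $(\sum_i\mathcal Q_{ij,il})_{j,l}$ are positive semidefinite, with operator norm at most $\Theta_m^2$ and trace at most $d\Theta_m^2$. Bounding the operator norm by the Schatten norm of order four, we obtain
$$\mathbb E\|g\|_m^4\le\sum_{j,l}\mathbb E\Big(\sum_{i,k}g_ig_k\mathcal Q_{ij,kl}\Big)^2\le\sum_{j,l}\Big(\sum_i\mathcal Q_{ij,il}\Big)^2+2|\mathcal Q|^2\le3d\,\Theta_m^4 .$$
We can therefore let $m_d\to\infty$ so slowly that the seminorm $\|\cdot\|=\sum_{m=3}^{m_d}\|\cdot\|_m$ satisfies $\mathbb E\|g\|\le d^{1/3}$.

*The partition.* The dual Sudakov inequality [20, Section 3.3] states that the Euclidean unit ball is covered by $\exp\{K(\mathbb E\|g\|/\gamma)^2\}$ sets of $\|\cdot\|$-diameter at most $\gamma$. With $\gamma=d^{-1/12}$, we get a Borel partition of the sphere into at most $\exp(Kd^{5/6})$ pieces.

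For each piece, let $v$ be the point of least Euclidean norm in its closed convex hull. Every $w$ in the piece satisfies $\|w-v\|\le\gamma$ and $0\le\langle w-v,v\rangle\le1$. Subdivide the piece according to the last quantity, in steps of $1/d$, keeping the same $v$. This defines $T$ and $h$. On $T$ we have $s^2-2/d\le|w-v|^2\le s^2$.

*Comparison of the laws.* Both vectors in (24) are centered. Their covariances differ by $o(1)$, since
$$\langle w,w'\rangle=|v|^2+\langle w-v,v\rangle+\langle w'-v,v\rangle+\langle w-v,w'-v\rangle .$$
For $3\le m\le m_d$, every joint cumulant of order $m$ of the second vector equals $\kappa_m(v,\dots,v)$. The corresponding cumulant of the first vector differs from it by at most $m\gamma$, as one sees by replacing the arguments with $v$ one at a time.

Take any sequence of choices of $T,w,w'$, and a subsequence along which both vectors converge in law. By the uniform exponential tails, the two limits have the same moments and are determined by them. Their marginals have bounded densities, so their common distribution function is continuous. Both sequences of distribution functions therefore converge to it uniformly. $\square$

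Condition on $\chi$ in (24), and apply (23) to $g$. Uniformly in $\theta$ and in $w,w'\in T$,
$$\mu(C_{w,\theta}\triangle C_{w',\theta})\le\angle(u_w,u_{w'})/\pi+o(1).$$
Split $[-1/\eta,1/\eta]$ into intervals of length at most $\eta$, and add the two remaining half-lines. Moving $\theta$ within one of these sets changes a half-space by at most $K\eta$ in measure. This proves (U).

For (L), choose a piece with $\sigma(T)\ge e^{-o(d)}$. It lies in $\{w:\langle w,v\rangle\ge|v|^2\}$, which has measure at most $e^{-d|v|^2/2}$. Hence $|v|\to0$, and $h\le|v|\to0$. It follows that $\chi\to0$ in probability, $s\to1$, and $u_w-w\to0$ uniformly on $T$. So (24) gives (L).

### 6.3. Independent coordinates

Atoms require a different argument. We use the critical index of a linear form, following Servedio [24].

Call a unit vector *regular* if all its coordinates have absolute value at most $\gamma$. By Lyapunov's central limit theorem, we can choose $\gamma=\gamma(\eta,B_0)$ so that, for regular $u,u'$, the distribution function of $(\langle u,X\rangle,\langle u',X\rangle)$ is uniformly within $\eta$ of its Gaussian counterpart. Degenerate covariances cause no difficulty, because the limiting marginals are continuous. The regular vectors have $\sigma$-measure tending to one, so (L) holds.

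For (U), consider $C_{w,\theta}$, and order the coordinates so that $|w_1|\ge|w_2|\ge\cdots$. Let $s_k$ be the norm of $w_{>k}=(w_j)_{j>k}$. Let $k_0=k_1+k_2$, where $k_1$ and $k_2$ will depend only on $\eta$ and $B_0$.

- *Case* (1): for some $0\le k\le k_0$, either $s_k=0$ or $w_{>k}/s_k$ is regular. Then
$$C_{w,\theta}=\{x:\langle u,x\rangle>\tau(x_E)\}. \tag{28}$$
Here $E$ is a set of at most $k_0$ coordinates, and $u$ is regular and vanishes on $E$. The function $\tau$ is affine, or else it equals $-\infty$ on a half-space and $+\infty$ outside it.

- *Case* (2): otherwise, $|w_{k+1}|>\gamma s_k$ for all $k\le k_0$. Hence $s_{k_0}\le(1-\gamma^2)^{k_2/2}|w_{k_1}|/\gamma$.

  The moment assumptions imply that each coordinate gives mass at most $1-c(B_0)$ to any interval of length one. The Kolmogorov–Rogozin inequality [23] states that if $k_1$ independent summands each give mass at most $1-c$ to every interval of a given length, then their sum gives it mass at most $K(ck_1)^{-1/2}$. So, for $k_1$ large, $\sum_{j\le k_0}w_jx_j$ lies within $|w_{k_1}|/2$ of $\theta$ with probability at most $\eta$.

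  For $k_2$ large, Chebyshev's inequality shows that $|\sum_{j>k_0}w_jx_j|>|w_{k_1}|/2$ with probability at most $\eta$. Thus $C_{w,\theta}$ is within $2\eta$ of a half-space that depends on $k_0$ coordinates. That half-space is of the form (28).

Let $\mathsf N$ be the standard normal distribution function. For fixed $E$, the functions $\mathsf N\circ\tau$ form a bounded VC-subgraph class whose index is bounded in terms of $k_0$. They can therefore be split into $K(k_0,\eta)$ groups of $L^1(\mu)$-diameter at most $\eta$ [28, Section 2.6].

Group the half-spaces according to $E$ and to the group of $\mathsf N\circ\tau$. The number of parts is polynomial in $d$. Within a part, condition on $x_E$, and use the Gaussian approximation together with (23). This gives
$$\mu(C\triangle C')\le\angle(u,u')/\pi+K\eta,$$
which is (U).

### 6.4. Proof of Theorem 2.2 and Corollary 2.3

The theorem now follows from Proposition 5.3.

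For the corollary, consider the sets $\{(x,y):\mathbf 1_C(x)=y\}$ in $\mathbb R^d\times\{0,1\}$. They have mass $1/2$, the same mutual distances as the half-spaces, and the same VC dimension. So Proposition 5.3 applies to them as well. $\square$

## 7. Localization method

We now prove Theorem 2.5, taking $\mu$ to be standard Gaussian. For $|\theta|\le1$, write $C_w=C_{w,\theta}$ and $U_w=U_{C_w}$, and put
$$\mathcal S_n(\beta)=\mathbb E\max_we^{U_w},\qquad\lambda=\beta\sqrt{n/d}.$$
Differentiating a bivariate normal probability with respect to the correlation gives
$$\mu(C_w\triangle C_{w'})=\frac1\pi\int_0^{\angle(w,w')}\exp\Big(-\frac{\theta^2}{1+\cos s}\Big)ds. \tag{29}$$
In particular, this quantity lies between $c\,\angle(w,w')$ and $\angle(w,w')/\pi$.

**PROPOSITION 7.1.** – *If $d\to\infty$, $\theta\to0$, $\beta\to0$, $\lambda\to\infty$ and $\log\lambda=o(d)$, then*
$$\log\mathcal S_n(\beta)=d\log\frac{e^2\lambda^2}{2\pi}+o(d).$$

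### 7.1. A local estimate

We need a version of (17) without the logarithm.

**LEMMA 7.2.** – *If $\nu\le2\mu$ is a probability and $d/n\le\delta\le1$, then*
$$\mathbb E_\nu\sup_{w\in B(v,\delta)}n\big|(\mu_n-\nu)(\mathbf 1_{C_w}-\mathbf 1_{C_v})\big|\le K\sqrt{nd\delta}.$$

*Proof.* – Put $\delta_*=d/n$ and $N_v=\sup_{\angle(w,v)\le\delta_*}n\mu_n(C_w\triangle C_v)$. Let $f(x)=\max(\delta_*,|\langle v,x\rangle-\theta|)$. Then
$$\mathbf 1_{C_w\triangle C_v}(x)\le\mathbf 1_{\{|\langle v,x\rangle-\theta|\le\delta_*\}}+\min\big(1,\langle w-v,x\rangle^2/f(x)^2\big).$$
Every unit vector $e$ satisfies $\mu(\langle e,x\rangle^2/f^2)\le K/\delta_*$, as one sees by splitting $e$ along $v$ and $v^\perp$. So the right side has $\nu$-mean at most $K\delta_*$. By symmetrization and the contraction principle [20, Theorem 4.12], with independent signs $\epsilon_i$,
$$\mathbb E_\nu N_v\le Kn\delta_*+K\delta_*\,\mathbb E_\nu\Big|\sum_i\epsilon_iX_i/f(X_i)\Big|\le Kd .$$
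Inequality (16) then gives $\log\mathbb E_\nu e^{N_v}\le Kd$.

Now chain through nets of $B(v,\delta)$ at the scales $\delta_j=2^{-j}\delta$, stopping at the first index $j_*$ with $\delta_{j_*}\le\delta_*$. These nets have logarithmic cardinality at most $Kd(j+1)$. By Bernstein's inequality, the links of level $j$ contribute at most
$$K\big(\sqrt{nd\delta_j(j+1)}+d(j+1)\big)\le K(j+1)\sqrt{nd\delta_j}.$$
The remainder is at most $Kd$ plus the maximum of $N_{v'}$ over the last net. Its expectation is at most $Kd(j_*+1)$. Summing these bounds proves the lemma. $\square$

### 7.2. Proof of Proposition 7.1

Fix a large $L$. Put $r=L/\lambda^2$, $r'=(L+\sqrt L)/\lambda^2$, and
$$\mathcal S^L=\mathbb E\sup_{w\in B(v,r)}e^{U_w}.$$
This quantity does not depend on $v$.

*Reduction to one cap.* We claim that, for $L$ large enough,
$$\sigma(B(v,r))\,\mathcal S_n(\beta)\le\mathcal S^L\le2\sigma(B(v,r'))\,\mathcal S_n(\beta). \tag{30}$$
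Average over $v$, and let $w_*$ be a global maximizer of $U$. The points $v$ within distance $r$ of $w_*$ give the left inequality. Separating the points $v$ within distance $r'$ of $w_*$ from the others gives
$$\mathcal S^L\le\sigma(B(v,r'))\,\mathcal S_n(\beta)+\mathbb E\sup_{w\in B(v,r),\ w'\notin B(v,r')}e^{(U_w+U_{w'})/2}. \tag{31}$$

Cover the sphere by the caps of radius $\lambda^{-2}$ around a maximal $\lambda^{-2}$-separated set $\{w_j\}$. For $i\ge1$, at most $(Ki)^d$ centers lie within distance $i\lambda^{-2}$ of a given point. Lemma 7.2 and (19) give $\mathbb Ee^{U_{w_j}+2R_j}\le e^{Kd}$. By (29),
$$\mathbb Ee^{(U_{w_j}+U_{w_k})/2}=\Big(1-\tfrac12\mu\big((e^{\ell_{C_{w_j}}/2}-e^{\ell_{C_{w_k}}/2})^2\big)\Big)^n\le e^{-cd\lambda^2\angle(w_j,w_k)}.$$
Hölder's inequality with exponents $2,4,4$ then yields
$$\mathbb Ee^{(U_{w_j}+R_j+U_{w_k}+R_k)/2}\le e^{Kd-cd\lambda^2\angle(w_j,w_k)}.$$
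The last term of (31) is therefore at most
$$(KL)^d\sum_{i\ge\sqrt L-3}(Ki)^de^{-cdi}.$$
This is at most $1/2$ for large $L$. Since $\mathcal S^L\ge1$, the claim follows.

For small caps, $\log\sigma(B(v,r))=(d-1)\log r+o(d)$. Hence (30) gives
$$\frac1d\log\mathcal S_n(\beta)-\log\lambda^2=\frac1d\log\mathcal S^L-\log L+O(L^{-1/2})+o(1). \tag{32}$$

*Invariance of the local term.* Parametrize the cap by $w=\exp_v(x/\lambda^2)$, where $x\in\mathbb R^{d-1}$ and $|x|<L$. For a small fixed $\eta$, choose an $\eta$-net $\{x_j\}$ of this ball. We take it of size at most $(KL/\eta)^d$, depending only on $d,L,\eta$. The sets $C_w$ have equal masses, so (29) gives
$$D_{jk}=d\big(|x_j-x_k|/\pi+o(1)\big).$$
Let $Y$ be Lévy's Brownian motion, with $Y_0=0$ and $\mathbb E(Y_x-Y_{x'})^2=d|x-x'|/\pi$, restricted to the net. Apply Lemmas 5.1, 5.2 and 7.2 with $\delta=\eta/\lambda^2$, $p=\eta^{-1/2}$ and $Q=Ld$. We obtain
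$$|\log\mathcal S^L-\log\mathcal W(Y)|\le d\big(K\sqrt\eta\,\log(KL/\eta)+o(1)\big).$$
The quantity $\mathcal W(Y)$ does not depend on $(n,\beta,\theta)$. Let $\eta\to0$ and then $L\to\infty$. It follows that the left side of (32) is the same, up to $o(1)$, for any two sequences $(n,\beta,\theta)$ that satisfy the assumptions.

*Identification.* Take $\theta=0$ and $n=d^2$. Half-spaces through the origin satisfy (U) and (L), so (21) holds for each fixed $\lambda$. By a diagonal argument, it holds with error $o(1)$ along some sequence $\lambda\to\infty$ with $\lambda\le\log d$. Along this sequence, (7) shows that the left side of (32) tends to $\log(e^2/(2\pi))$. $\square$

### 7.3. Proof of Theorem 2.5

Put $t=\varepsilon\sqrt{n/d}$. Passing to subsequences, we may assume that $t$ is bounded or tends to infinity. In the first case, $n\Lambda(\varepsilon)=2dt^2+o(d)$, and Theorem 2.2 applies. We now assume $t\to\infty$.

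*Half-spaces of a given mass.* Let the sets $C_w$ have mass $q\to1/2$, let $\varepsilon'\sim\varepsilon$, and put $x=q+\varepsilon'$. Let $M=\max_wn\mu_n(C_w)$. We claim that
$$\log\Pr\{M>nx\}=-nH(x,q)+d\log\frac{8e^2t^2}\pi+o(d). \tag{33}$$
Choose $\beta=\log\frac{x(1-q)}{q(1-x)}\sim4\varepsilon$, so that $\lambda\sim4t$. Then
$$\max_wU_w=\beta(M-nx)+nH(x,q).$$
Markov's inequality and Proposition 7.1 give the upper bound in (33).

For the lower bound, fix $\eta\in(0,1/2)$. Split the sample into parts of sizes $n_1=\lfloor(1-\eta)n\rfloor$ and $n_2=n-n_1$. Let $M_1$ be the maximal count for the first part. Let $M_2$ count the points of the second part in a half-space that achieves $M_1$. Then $M\ge M_1+M_2$, and $M_2$ is binomial $(n_2,q)$ and independent of $M_1$.

Let $\Pr^*$ be the law tilted by $e^{\beta(M_1+M_2)}$. Under $\Pr^*$ the two variables remain independent, and $M_2$ is binomial $(n_2,x)$. With $k=\lfloor nx\rfloor+1$,
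$$\Pr\{M>nx\}\ge e^{-nH(x,q)-\beta}\,\mathcal S_{n_1}(\beta)\,{\Pr}^*\{M_1+M_2=k\}. \tag{34}$$
For $h=\pm\eta\sqrt{d/n}$, which is $o(\beta)$, Hoeffding's lemma and Proposition 7.1 give
$$\log\mathbb E^*e^{h(M_1-n_1x)}\le\frac{nh^2}8+\log\frac{\mathcal S_{n_1}(\beta+h)}{\mathcal S_{n_1}(\beta)}=\frac{\eta^2d}8+o(d).$$
Hence $|M_1-n_1x|\le\eta\sqrt{nd}$ with $\Pr^*$-probability tending to one. For integers $j$ with $|j-n_2x|\le\eta\sqrt{nd}+1$,
$${\Pr}^*\{M_2=j\}\ge\frac{e^{-n_2H(j/n_2,x)}}{n+1}\ge e^{-K\eta d-o(d)}.$$
Insert these estimates in (34), apply Proposition 7.1, and let $\eta\to0$. This proves (33).

*All half-spaces.* For the lower bound in (6), apply (33) with $\varepsilon'=\varepsilon$ and with the value of $q$ that achieves $\Lambda(\varepsilon)$.

For the upper bound, first consider the sets with $|\mu(C)-1/2|\ge\eta$, for a fixed $\eta\in(0,1/2)$. Let $W$ be the supremum of $n(\mu_n-\mu)(C)$ over these sets. Bousquet's tail bound [3] reads
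$$\Pr\{W\ge\mathbb EW+y\}\le\exp\Big\{-\frac{y^2}{2n(1/4-\eta^2)+4\mathbb EW+2y/3}\Big\}.$$
Here $\mathbb EW\le K\sqrt{nd}=o(n\varepsilon)$, and $\Lambda(\varepsilon)\sim2\varepsilon^2$. So $\Pr\{W>n\varepsilon\}\le e^{-n\Lambda(\varepsilon)}$ for large $d$. By a diagonal argument, this remains true along some sequence $\eta\to0$.

Enlarge each remaining half-space $C$ to the parallel one of mass $q=\lceil n\mu(C)\rceil/n$. Its deviation decreases by at most $1/n$. There are at most $n+1$ such masses, and they tend to $1/2$ uniformly. With $\varepsilon'=\varepsilon-1/n$, they satisfy $nH(q+\varepsilon',q)\ge n\Lambda(\varepsilon)-1$. A union bound, with (33) applied to the worst $q$, completes the proof of (6). By (7), this is also (5). $\square$

## 8. Open issues

Our proofs rely on a Gaussian approximation, and the following questions lie beyond them.

- Determine the exponent when $n/d$ stays bounded, and the constant in (6) when $\varepsilon$ is fixed.
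- Extend Theorem 2.5 to all log-concave distributions. This calls for a version of Proposition 6.1 at small scales.
- Decide whether $t_*$ is the largest possible constant for half-spaces over all sequences of distributions. The proof of Proposition 5.3 shows that condition (U) alone gives the upper bound.
- Find other families that satisfy (U) and (L). Polynomial threshold functions of fixed degree are natural candidates, with $d$ replaced by the number of coefficients.
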